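# The Sharp Threshold for Implicit $\ell_{2,\infty}$ Regularization in Rectangular Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanilla gradient descent for matrix completion is known to keep the rows of its iterates bounded once the sampling rate is a large multiple of the rate needed for identifiability. We determine where this implicit regularization begins. Consider $n_1\times n_2$ matrices of fixed rank $r\ge2$ and incoherence $\mu>1$, with bounded condition number and aspect ratio. The threshold is $\mu r\log(n_1+n_2)/(n_1+n_2)$, at most half the identifiability threshold. Above it, the spectrally initialized iterates stay bounded and fit the data, although the completion need not be unique. Below it, there are perfectly conditioned matrices on which the row norms and the predicted entries exceed every fixed multiple of their true scale. We also deduce that vanilla gradient descent achieves exact recovery with the optimal leading constant.

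## 1 Introduction

Low-rank matrix completion arises in collaborative filtering and in many other tasks where a data matrix is only partly recorded. Each entry of a rank-$r$ matrix $M\in\mathbb R^{n_1\times n_2}$ is observed independently with probability $p$. A standard method runs gradient descent on
$$
f(X,Y)=\frac1{2p}\|\mathcal P_\Omega(XY^\top-M)\|_F^2+\frac18\|X^\top X-Y^\top Y\|_F^2,\tag{1.1}
$$
where $X,Y$ have $r$ columns and $\mathcal P_\Omega$ sets the entries outside the observed set $\Omega$ to zero.

Early analyses [17, 22] controlled the largest row norm of the factors by a penalty or a projection. Ma, Wang, Chi and Chen [16] showed, in the positive semidefinite case, that gradient descent controls this norm by itself. Chen, Liu and Li [7] proved the same for (1.1). With $n=n_1+n_2$, incoherence $\mu$ and condition number $\kappa$, they obtain bounded rows and linear convergence for $n^3$ iterations when $p\ge C\mu^2r^2\kappa^{14}\log n/(n_1\wedge n_2)$.

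This rate has the optimal order in $n$ for exact recovery. Indeed, the coupon-collector argument of Candès and Tao [5] gives incoherent matrices that are not identifiable below
$$p_{\rm id}=\frac{\mu r\log n}{n_1\wedge n_2}.$$
Implicit regularization, however, does not presuppose a unique completion. At what sampling rate does it begin? Does it ever fail for uniform samples, the correct rank and a good initialization?

### 1.1 Our contributions

For fixed $r,\mu,\kappa$, we show that the answer is governed by
$$p_\star=\frac{\mu r\log n}{n_1+n_2}\le\frac12\,p_{\rm id}.$$

- If $p\ge(1+\varepsilon)p_\star$, no row moves appreciably farther from the truth than it starts, and the loss decays (Theorem 2.1). This holds for $\exp(n^c)$ iterations for every incoherent $M$, and for all time under a very weak nondegeneracy condition.
- If $\varepsilon p_\star\le p\le(1-\varepsilon)p_\star$, implicit regularization can fail within $O(\log n)$ iterations, even for $\kappa=1$ (Theorem 2.2).
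- Exact recovery holds for $p\ge(1+\varepsilon)p_{\rm id}$. Asymptotically, the factor $C\mu^2r^2\kappa^{14}$ of [7] thus becomes $(1+\varepsilon)\mu r$, which is optimal (Corollary 2.3).

The sum $n_1+n_2$ has a simple origin. Call a row or column *weak* if its observations barely constrain its factor in some direction. In the worst case a row is weak with probability about $e^{-n_2p/(\mu r)}$, and a column with probability about $e^{-n_1p/(\mu r)}$. A weak row facing accurate columns solves a convex least-squares problem and is harmless. A weak row and a weak column that share an observation solve a bilinear problem, which can have a valley leading to infinity. Such pairs disappear at $p_\star$.

Two ideas are needed beyond the framework of [7, 16].

- The Hessian is degenerate along weak rows, so their errors do not contract. We show instead that the perturbations acting on each row are summable over time.
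- Leave-one-out sequences are used only for the first $o(\log n)$ iterations. For later times we iterate an inequality between neighboring vertices of the observation graph, until expansion turns an average bound into a uniform one.

### 1.2 Other related work

Implicit regularization has also been proved without the balancing term [21] and from small initialization [11, 15]. The optimal order $\mu r\log n/n$ for exact recovery was recently reached by nuclear norm minimization [8, 20] and by a spectral iteration [9]; see [4] for Riemannian methods. Those order-optimal results allow growing rank, which ours do not. They require a sufficiently large multiple of $p_{\rm id}$ and concern other algorithms. Approximate recovery from fewer samples is possible after trimming [10]. Failure of gradient methods on specially designed masks is shown in [19].

Our leave-one-out argument adapts [1, 7, 16]. Bounding sampled products by the spectral norm of the centered mask follows [2, 6, 7, 13]. The fact that low-degree vertices become separated before they disappear is classical in random graph theory [3].

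### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The largest row norm is $\|\cdot\|_{2,\infty}$ and the largest absolute entry is $\|\cdot\|_\infty$. We regard $\Omega$ as a bipartite graph on $[n]$, with adjacency $u\sim v$ and $n_1\times n_2$ indicator matrix $\boldsymbol\Omega$. The rows of the stacked matrix $W=[X;Y]$, viewed as column vectors, are $w_v$.

Positive constants $c,C$ depend only on the parameters declared fixed and may change between lines. Throughout, $n$ is large, $o(1)$ is uniform in $M$, $p$, vertices and time, and "w.h.p." means with probability $1-o(1)$.

## 2 Algorithm and Main Results

### 2.1 Gradient descent and spectral initialization

The algorithm is that of [7]. If $\widetilde X\Sigma^0\widetilde Y^\top$ is the top-$r$ singular value decomposition of $p^{-1}\mathcal P_\Omega(M)$, then
$$W^0=[\widetilde X;\widetilde Y](\Sigma^0)^{1/2},\qquad W^{t+1}=W^t-\eta\nabla f(W^t).$$

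### 2.2 Main results

Let $M=\widetilde U\Sigma\widetilde V^\top$ have singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and put $W^\star=[U;V]=[\widetilde U;\widetilde V]\Sigma^{1/2}$. We fix $r,\mu,\kappa,C_0$ and $\varepsilon\in(0,1)$, and assume
$$
\|\widetilde U\|_{2,\infty}^2\le\frac{\mu r}{n_1},\qquad \|\widetilde V\|_{2,\infty}^2\le\frac{\mu r}{n_2},\qquad \frac{\sigma_1}{\sigma_r}\le\kappa,\qquad \frac1{C_0}\le\frac{n_1}{n_2}\le C_0 .
$$
The step size is $\eta=h/\sigma_1$ for any fixed $h\in(0,h_0]$, where $h_0>0$ depends only on the other fixed parameters. Define
$$A_v=\frac1{p\sigma_1}\sum_{u\sim v}w_u^\star w_u^{\star\top},$$
and let $\lambda$ be the smallest *nonzero* eigenvalue among $A_1,\dots,A_n$.

**Theorem 2.1.** *Let $p\ge(1+\varepsilon)p_\star$. W.h.p. there is an orthogonal matrix $O$ such that, for all $t\le\exp(n^c)$:*

1. *For every $v$,*
$$|(W^tO-W^\star)_v|\le|(W^0O-W^\star)_v|+o(1)\|W^\star\|_{2,\infty},$$
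*and $\|W^t\|_{2,\infty}\le C\|W^\star\|_{2,\infty}$.*
2. *$f(W^t)\le C\sigma_1^2/(t+1)$. After deleting at most $n^{1-c}$ rows and columns, the same for all $t$, the squared Frobenius norm of $X^t(Y^t)^\top-M$ is at most $Cf(W^t)$.*

*On the same event, if $\lambda\ge\exp(-n^c)$, both statements hold for all $t$. In that case $f(W^t)\le\sigma_1^2(1-c\lambda)^t$, and $W^t$ converges to a global minimizer.*

In the last case the limit is a completion of rank at most $r$, so it recovers every entry that the data determine.

The condition on $\lambda$ is mild. Let $\sigma^+$ denote the least nonzero singular value. Since $M_{\cdot,J}=UV_J^\top$, and similarly for rows,
$$\lambda\ge\min_{M'}\big(\sigma^+(M')/\sigma_1\big)^2,\tag{2.1}$$
where $M'$ ranges over nonzero submatrices made of whole rows or whole columns. The nonzero singular values of an integer matrix have product at least one. Thus $\lambda\ge\sigma_1^{-2r}$ for integer $M$, and the condition always holds for integer matrices with polynomially bounded entries.

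**Theorem 2.2.** *Let $r\ge2$ and $\mu>1$. There is a matrix $M$ satisfying our assumptions with $\kappa=1$ for which the following holds whenever $\varepsilon p_\star\le p\le(1-\varepsilon)p_\star$. W.h.p. $\|W^0\|_{2,\infty}\le C\|W^\star\|_{2,\infty}$. Nevertheless, for every fixed $K$ there is a constant $H$ such that w.h.p., at some $t\le H\log n$,*
$$\|W^t\|_{2,\infty}>K\|W^\star\|_{2,\infty}\quad\text{and}\quad\|X^t(Y^t)^\top\|_\infty>K\|M\|_\infty .$$

**Corollary 2.3.**

1. *If $p\ge(1+\varepsilon)p_{\rm id}$, then w.h.p. $\|X^t(Y^t)^\top-M\|_F\le C\sigma_1(1-c)^t$ for all $t$.*
2. *Let $M=Q_1Q_2^\top$, where the rows of $Q_1,Q_2$ are i.i.d. with a fixed bounded, compactly supported density on $\mathbb R^r$. Uniformly in $p\in(0,1]$, the probability that $M$ is the unique completion of rank at most $r$ but $X^t(Y^t)^\top\not\to M$ is $o(1)$.*

The constant in part 1 is optimal by the argument of [5]. A singular vector on the shorter side may be supported on about a $1/(\mu r)$ fraction of its coordinates. If $p\le(1-\varepsilon)p_{\rm id}$, some vertex on the other side w.h.p. misses this support, and the completion is not unique.

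## 3 The Leave-one-out Sequences and the Roadmap of Proof

### 3.1 Normalization and weak vertices

Call $M$ *$(\theta,s)$-spread* if every unit vector in its column space has at least $\theta n_1$ entries of magnitude at least $s/\sqrt{n_1}$, and likewise for its row space. The squared entries of such a vector are at most $\mu r/n_1$, and those below $s^2/n_1$ sum to at most $s^2$. Hence $M$ is always $((1-s^2)/(\mu r),s)$-spread. Taking $s$ small and decreasing $\varepsilon$, it suffices to prove Theorem 2.1 under the more general hypothesis
$$M\text{ is }(\theta,s)\text{-spread for fixed }\theta,s>0,\qquad\theta np\ge(1+\varepsilon)\log n.\tag{3.1}$$

Put $L=\log n$ and $d=np$. The four lemmas below assume only that $M$ is $(\theta,s)$-spread and that $d\ge c_0L$ for a fixed $c_0>0$.

Rescale so that $\sigma_1=n$. Then $1\le\|W^\star\|_{2,\infty}\le C$. Let $\|D\|_n=\|D\|_F/\sqrt n$, and take gradients and Hessians in the corresponding inner product. Define
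$$e_{uv}=w_u\cdot w_v-w_u^\star\cdot w_v^\star,\qquad\|e\|_\Omega^2=\frac1{nd}\sum_{\{u,v\}\in\Omega}e_{uv}^2,\qquad B=\frac{X^\top X-Y^\top Y}n .$$
Then $F=f/n^2$ is the sum of $F_{\rm fit}=\frac12\|e\|_\Omega^2$ and $F_{\rm bal}=\frac18\|B\|_F^2$. One iteration is $\Phi(W)=W-h\nabla F(W)$, where
$$(\nabla F)_v=g_v\pm\tfrac12Bw_v,\qquad g_v=\frac1d\sum_{u\sim v}e_{uv}w_u,$$
with $+$ for rows and $-$ for columns. Since $\Phi(WO)=\Phi(W)O$ for orthogonal $O$, we rotate $W^0$ to be optimally aligned with $W^\star$.

Let $P$ be the $n\times n$ adjacency matrix divided by $d$, and write $P_v|D|^2=d^{-1}\sum_{u\sim v}|D_u|^2$. For a constant $\gamma>0$, let
$$S=\{v:\lambda_{\min}(A_v)<\gamma\}.$$
Vertices in $S$ are *weak* and the others are *good*. We split $D=D_g+D_S$ accordingly. We call $S$ *independent* if it contains no edge.

**Lemma 3.1.** *There are constants $\gamma,c_1>0$ such that, with $\nu=n^{-c_1}$, w.h.p.:*

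1. *All degrees are at most $Cd$, and $\|\boldsymbol\Omega-p\mathbf 1\mathbf 1^\top\|\le C\sqrt d$.*
2. *$|S|\le\nu n$, and the number $k_v$ of weak neighbors of any vertex $v$ is at most $C$.*
3. *For all $j\ge1$, $\|P^j\|_{2\to\infty}\le C^j(L^{-j/2}+n^{-1/2})$ and $\|P^j\mathbf 1_S\|_\infty\le C^j(L^{-j/2}+n^{-c})$.*
4. *Under (3.1), $S$ is independent. If $\theta(n_1\wedge n_2)p\ge(1+\varepsilon)L$, then $S$ is empty.*

The proof is in Appendix A. We work on this event from now on.

### 3.2 Leave-one-out sequences

Let $\Pi_l$ set row $l$ of a matrix to zero. Let $W^{0,l}$ be the spectral initialization computed after deleting the edges at $l$, and put
$$W^{t+1,l}=\Pi_l\Phi(W^{t,l}).$$
Row $l$ of this sequence is always zero, so the sequence is independent of the edges at $l$.

We use the scales
$$T_0=\lceil L/\sqrt{\log L}\,\rceil,\qquad\rho^2=(\log L)^{1/4}/L,\qquad\vartheta=\tfrac15\log\log L .$$
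They satisfy $1/L=o(\rho^2)$, $\vartheta\to\infty$ and $e^\vartheta\rho^2T_0\to0$.

Let $y\in[0,\infty)^n$ be independent of the edges at $l$, with coordinate average $\bar y$. With probability at least $1-n^{-3}$,
$$(Py)_l\le e^\vartheta\bar y+C\|y\|_\infty/\vartheta.\tag{3.2}$$
To see this, condition on $y$ and scale it so that $\|y\|_\infty=1$. Then $\mathbb E e^{\vartheta d(Py)_l}\le\exp(de^\vartheta\bar y)$, and Markov's inequality applies.

### 3.3 Local properties of the objective

Fix $K\ge1$. Call $W$ *admissible* if
$$\|W\|_{2,\infty}\le K,\qquad\|W-W^\star\|_n\le\rho,\qquad\max_vP_v|W-W^\star|^2\le\gamma/100.$$
We measure errors against an exact factorization fitted to the good rows:
$$G=(U_g^\top U_g)^{-1}U_g^\top X,\qquad\overline W=[UG;\,VG^{-\top}],\qquad Z=W-\overline W.$$
Here $U_g^\top U_g\succeq cnI$. So $G$ is a linear, $C$-Lipschitz function of $W$ in $\|\cdot\|_n$, and equals $I$ at $W^\star$. In particular, $\|W-W^\star\|_n=O(\rho)$ implies $\|\overline W-W^\star\|_{2,\infty}=O(\rho)$. Put
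$$\beta=\|\nabla F\|_n,\qquad\ell_v=\frac1d\sum_{u\sim v}e_{uv}^2,\qquad a_v=\begin{cases}|z_v|^2,&v\notin S,\\ \ell_v,&v\in S.\end{cases}$$

**Lemma 3.2.** *There is $h_0>0$, independent of $K$, such that the following hold for fixed $h\le h_0$ and every admissible $W$.*

1. *$F(\Phi(W))\le F(W)-\frac h2\beta^2$.*
2. *$\|Z_g\|_n^2\le C(F+\nu)$ and $\beta^2\ge cF-C\nu$. If $S$ is independent, then*
$$\|Z_g\|_n^2\le CF,\qquad\beta^2\ge\frac{cF^2}{F+\nu},\qquad\beta^2\ge c\lambda F.$$
3. *Let $W',W''$ be within Frobenius distance $3K$ of $W$, with $W'^\top W''$ symmetric. Then $D=W'-W''$ and $D^+=\Phi(W')-\Phi(W'')$ satisfy*
$$\|D^+\|_F^2+c\|D_g^+\|_F^2\le(1+C\rho^2+C\beta)\|D\|_F^2.$$
4. *The rows $z_v^+$ of $Z(\Phi(W))$ satisfy*
$$|z_v^+|^2\le|z_v|^2-h\ell_v+C(Pa)_v+C\beta+Ck_v/L\qquad\text{for all }v,\tag{3.3}$$
$$|z_v^+|^2\le(1-c)|z_v|^2+C(Pa)_v+C\beta\qquad\text{for }v\notin S.\tag{3.4}$$

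The gradient bounds in part 2 are of Łojasiewicz type [14] and replace strong convexity. The proof is in Appendix B.

### 3.4 Analysis of the initializations

**Lemma 3.3.** *There is a constant $K_0\ge1$ such that w.h.p.*
$$\|W^0\|_{2,\infty}\le K_0,\qquad\max_l\min_{O\in\mathsf O(r)}\|W^0-W^{0,l}O\|_F\le K_0,$$
$$\|W^0-W^\star\|_n^2+F(W^0)\le C/L,\qquad\max_vP_v|W^0-W^\star|^2=o(1).$$

Individual rows of $W^0$ may have errors of constant size, but every neighborhood is accurate on average. The proof is in Appendix C.

### 3.5 Analysis of the gradient sequence

An index $t$ denotes evaluation at $W^t$.

**Lemma 3.4.** *Fix $K\ge K_0$ and $H\ge1$. W.h.p. the following holds for every integer $T\ge0$ satisfying one of these conditions:*

- *$T\le HL$;*
- *$S$ is independent and $T\le\exp(\nu^{-1/4})$;*
- *$S$ is independent and $\lambda\ge\exp(-\nu^{-1/8})$.*

*If $\|W^t\|_{2,\infty}\le K$ for all $t\le T$, then $W^0,\dots,W^T$ are admissible and*
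$$\sum_{t\le T}\beta_t\le CL^{-1/2},\qquad\max_v\sum_{t\le T}(Pa^t)_v=o(1).\tag{3.5}$$

### 3.6 Proof of the main theorem

*Proof of Theorem 2.1.* Under (3.1), $S$ is independent. Take a constant $K\ge K_0+2\|W^\star\|_{2,\infty}+1$. Suppose that the rows are bounded by $K$ through a time $T$ covered by Lemma 3.4.

Sum (3.3) for weak $v$, where $k_v=0$, and sum (3.4) for good $v$. By (3.5),
$$|z_v^{T+1}|^2\le|z_v^0|^2+o(1)\quad\text{for all }v,\qquad\|W^{T+1}-W^\star\|_n\le\rho.$$
Therefore $|w_v^{T+1}-w_v^\star|\le|w_v^0-w_v^\star|+o(1)$, and the rows at time $T+1$ are bounded by $K$. Induction proves part 1.

The bounds on $f$ follow from (4.1) and (4.2) below. Since $\overline W$ is an exact factorization, the squared error on the good rows and columns is at most $Cn^2\|Z_g\|_n^2\le Cf$. With an infinite horizon, $\sum_t\beta_t<\infty$ and $F_t\to0$, so $W^t$ converges to a zero of $f$. ∎

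*Proof of Corollary 2.3.* In part 1, Lemma 3.1 gives $S=\emptyset$. Hence $\lambda\ge\gamma$ and nothing is deleted in the preceding proof.

In part 2, the matrices $Q_k^\top Q_k/n_k$ converge to a positive definite matrix, so $\mu$ and $\kappa$ are bounded w.h.p. A slab of width $s$ has probability $O(s)$. By the uniform law of large numbers over slabs, $M$ is w.h.p. $(0.9,s)$-spread for a fixed small $s$. The slab bound and a union bound also show that w.h.p. every $r\times r$ submatrix of $Q_k$ has least singular value at least $n^{-r-1}$. By (2.1), $\lambda\ge n^{-C}$.

If $p\ge1.5L/n$, then (3.1) holds, and the iterates w.h.p. converge to a completion. If $p<1.5L/n$, then $(n_1\wedge n_2)p<0.75L$. Some row or column is then w.h.p. unobserved, and the completion is not unique. ∎

## 4 Proof of Lemma 3.4

By Lemma 3.3, $W^0$ is admissible. Assume that $W^0,\dots,W^T$ are admissible. We prove (3.5) with bounds independent of $T$. We then show that $W^{T+1}$ is admissible if its rows are bounded by $K$.

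### 4.1 Decay of the loss

Parts 1 and 2 of Lemma 3.2 give $F_{t+1}\le(1-c)F_t+C\nu$. Hence
$$F_t\le Ce^{-ct}/L+C\nu.\tag{4.1}$$
Suppose $S$ is independent. For $t\ge L^2/2$ we have $F_t\le C\nu$, so $F_{t+1}\le F_t-cF_t^2/\nu$. Taking reciprocals gives the first of the following bounds, and $\beta^2\ge c\lambda F$ gives the second:
$$F_t\le C\nu/t\quad(t\ge L^2),\qquad F_t\le(1-c\lambda)^t\quad(t\ge0).\tag{4.2}$$

The average of $a^t$ satisfies $\bar a^t\le\|Z_g^t\|_n^2+4F_t$. We claim that there are $b_t\ge0$ with
$$\beta_t+\bar a^t\le Ce^{-ct}L^{-1/2}+b_t,\qquad\sum_{t\le T}b_t\le C\nu^{1/4}.\tag{4.3}$$
For $t\le L^2$, (4.1) and $\beta_t^2\le2F_t/h$ allow $b_t=C\sqrt\nu$.

Later times occur only when $S$ is independent, and then $\bar a^t\le CF_t$. On a block $[t',2t')$ with $t'\ge L^2$, descent and Cauchy–Schwarz give
$$\sum\beta_t\le(2t'F_{t'}/h)^{1/2}\le C\sqrt\nu,\qquad\sum\bar a^t\le C\nu.$$
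There are $O(\nu^{-1/4})$ dyadic blocks up to $\exp(\nu^{-1/4})$. Times beyond that occur only when $\lambda\ge\exp(-\nu^{-1/8})$. By (4.2), they contribute at most $C\lambda^{-1}\exp(-c\lambda e^{\nu^{-1/4}})\le\nu$.

This proves (4.3), and with it the first bound in (3.5).

### 4.2 The first $T_0$ iterations

Put $T'=T\wedge T_0$ and fix $l$. Let $\widehat W^t$ be the rotation of $W^{t,l}$ closest to $\Pi_lW^t$. Then $(\widehat W^t)^\top\Pi_lW^t$ is symmetric. Write $D^t=\Pi_lW^t-\widehat W^t$. We first show that
$$\|D^t\|_F\le K_0+1\qquad(t\le T').\tag{4.4}$$

Initially $\|D^0\|_F\le K_0$. While (4.4) holds, Lemma 3.2(3) applies to $D^+=\Phi(\Pi_lW^t)-\Phi(\widehat W^t)$. Moreover,
$$\|D^{t+1}\|_F\le\|D^++\Xi\|_F,\qquad\Xi=\Pi_l[\Phi(W^t)-\Phi(\Pi_lW^t)].$$
For $u\ne l$, row $u$ of $\Xi$ is $-\frac hd\mathbf 1_{u\sim l}e_{ul}w_l+O(1/n)$. Thus $\|\Xi\|_F^2\le C/L$. Since $k_l\le C$, also $\|\Xi_S\|_F\le C/L$. As $\|D^+\|_F\le C$, Young's inequality gives
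$$\|D^++\Xi\|_F^2\le\|D^+\|_F^2+c\|D_g^+\|_F^2+C/L,$$
with the constant $c$ of Lemma 3.2(3). Consequently,
$$\|D^{t+1}\|_F^2\le\|D^t\|_F^2+C(\rho^2+\beta_t).$$
These increments sum to $o(1)$ over $t\le T'$, which proves (4.4).

Let $\Delta^{t,l}$ be the error of $W^{t,l}$ after optimal rotation toward $W^\star$. It is independent of the edges at $l$, and $\|\Delta^{t,l}\|_n\le\|\widehat W^t-W^\star\|_n\le2\rho$. The two rotations of $W^{t,l}$ differ by $O(\rho)$, because $\sigma_r(W^{t,l})\ge c\sqrt n$. Its rows are bounded by (4.4). Therefore
$$|z_u^t|\le|\Delta_u^{t,l}|+|D_u^t|+C\rho\qquad(u\ne l).\tag{4.5}$$

Apply (3.2) to $y_u=1\wedge\sum_{t\le t'}|\Delta_u^{t,l}|^2$, with a union bound over all $l$ and $t'\le T_0$. The resulting event does not depend on $T$. For $t'=T'$ we have $\bar y\le C\rho^2T_0$, so $(Py)_l=o(1)$. With $I_u=\sum_{t\le T'}|z_u^t|^2$, (4.4) and (4.5) yield
$$(P(I\wedge1))_l\le3(Py)_l+CT_0/d+C\rho^2T_0=o(1).$$

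Let $J=\max_l\sum_{t\le T'}(Pa^t)_l$. For good $u$, summing (3.4) gives $I_u\le C(1+J)$, and hence $I_u\le C(1+J)(I_u\wedge1)$. Weak neighbors contribute at most $CT_0/L$ to $J$. It follows that $J\le o(1)(1+J)$, so
$$\max_v\sum_{t\le T'}(Pa^t)_v=o(1).\tag{4.6}$$

### 4.3 The remaining iterations

For a sufficiently small constant $c'>0$, define
$$\chi_t=1\wedge(1+c')^{t-T_0},\qquad E_v=\sum_{t\le T}\chi_ta_v^t.$$
Since $\chi_0\ge\nu^{1/4}$, (4.3) gives $\sum_t\chi_t(\beta_t+\bar a^t)\le C\chi_0$. In particular, $\|E\|_1\le Cn\chi_0$.

For good $v$, multiply (3.4) by $\chi_{t+1}\le(1+c')\chi_t$ and sum. This gives $E_v\le C(\chi_0+(PE)_v)$.

For weak $v$, multiply (3.3) by $\chi_t$ and sum. Since $\chi_t$ is nondecreasing and at most one, summation by parts gives
$$\sum_{t\le T}\chi_t(|z_v^t|^2-|z_v^{t+1}|^2)\le\max_{t\le T}|z_v^t|^2\le C.$$
The terms $k_v/L$ also have bounded sum, because either $T\le HL$ or $k_v=0$. So $E_v\le C(1+(PE)_v)$. Combining the two cases, coordinatewise,
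$$E\le C(\mathbf 1_S+\chi_0\mathbf 1+PE).$$

Let $k=\lceil L/\log L\rceil$. Since $P$ has nonnegative entries, iteration gives
$$PE\le\sum_{j=1}^{2k-1}C^jP^j\mathbf 1_S+\chi_0\sum_{j=1}^{2k-1}C^jP^j\mathbf 1+C^{2k}P^{2k}E.$$
We bound the three terms in the sup norm using Lemma 3.1. The first is $O(L^{-1/2})+n^{-c+o(1)}$. The second is at most $C^k\chi_0$. For the third, symmetry of $P$ gives
$$\|P^{2k}\|_{1\to\infty}\le\|P^k\|_{2\to\infty}^2\le C^k/n,$$
so it too is at most $C^k\chi_0$. Finally,
$$C^k\chi_0\le\exp\big(CL/\log L-cL/\sqrt{\log L}\big)=o(1).$$
Thus $\|PE\|_\infty=o(1)$. As $\chi_t=1$ for $t\ge T_0$, this and (4.6) prove (3.5).

### 4.4 Closing the induction

Suppose $\|W^{T+1}\|_{2,\infty}\le K$. Lemma 3.3 and (3.5) give $\|W^{T+1}-W^\star\|_n\le CL^{-1/2}\le\rho$. Applying (3.4) to the good neighbors of $v$,
$$P_v|W^{T+1}-W^\star|^2\le C\|Pa^T\|_\infty+C\beta_T+Ck_v/L+C\rho^2=o(1).$$
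Hence $W^{T+1}$ is admissible. ∎

## 5 Proof of Theorem 2.2

### 5.1 The matrix

Choose $\phi\in(1/(\mu r),1/r)$ with $\phi(1-\varepsilon)\mu r<1$, and let $m=\lfloor n/L\rfloor$. Let $\mathbf a_1,\dots,\mathbf a_r$ be an orthonormal basis of $\mathbb R^r$. Put
$$\mathbf b_1=\frac{\mathbf a_1+\mathbf a_2}{\sqrt2},\qquad\mathbf b_2=\frac{\mathbf a_1-\mathbf a_2}{\sqrt2},\qquad\mathbf b_k=\mathbf a_k\quad(k\ge3).$$

Give $U$ exactly $m$ rows equal to each of $(\mathbf a_1\pm5\mathbf a_2)/4$, called types $+$ and $-$. Divide its other rows into $r$ blocks. Block 1 has $\lfloor\phi n_1\rfloor$ rows, and the other blocks are as equal in size as possible. The rows in block $k$ equal a common multiple of $\mathbf a_k$, chosen so that $U^\top U=nI$. Construct $V$ in the same way from the basis $(\mathbf b_k)$, with types $(\mathbf b_1\pm\mathbf b_2)/4$.

All nonzero singular values of $M=UV^\top$ equal $n$. Every block of $U$ has at least $\lfloor\phi n_1\rfloor$ rows, and the rows of type $\pm$ have squared norm below $2$. The same holds for $V$, so the incoherence is at most $\mu$. Lemma 3.3 gives the assertion about $W^0$.

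### 5.2 A pair of weak vertices

Call an edge between a row $i$ and a column $j$, both of type $+$, a *trap* if:

- all other neighbors of $i$ lie in blocks $2,\dots,r$;
- the same is true of $j$, except for exactly one neighbor $i'$ of type $-$;
- $i$ and $j$ each have at least $cL$ neighbors in each of the blocks $2,\dots,r$.

Since $mp\asymp1$, the graph induced on the type $+$ vertices has on average $m^2p(1-p)^{2m-2}\ge cm$ isolated edges. Changing one edge changes this count by at most two, so its variance is $O(m)$ by the Efron–Stein inequality.

Conditionally on this induced graph, its isolated edges are traps independently, each with probability at least
$$c\,mp(1-p)^{2m+\phi n}\ge ce^{-\phi d}.$$
Our choice of $\phi$ gives $me^{-\phi d}\to\infty$, so a trap exists w.h.p.

Choose the first trap. This exposes only edges meeting the set $\Gamma$ of type $+$ vertices. By (A.1), applied with this $\Gamma$, its $O(L)$ other neighbors are w.h.p. all good.

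### 5.3 The limiting dynamics

Fix $K\ge K_0$ and $H$, and suppose that all rows stay bounded by $K$ through $T=\lfloor HL\rfloor$. Lemma 3.4 applies. Summing (3.3) and (3.4) gives
$$\sum_{t\le T}(\ell_i^t+\ell_j^t+|z_{i'}^t|^2)\le C.\tag{5.1}$$

Put $\mathbf b^t=G_t^\top\mathbf b_1$ and $\mathbf a^t=G_t^{-1}\mathbf a_1$. Define $\xi_t=\mathbf b^t\cdot z_i^t$ and $\upsilon_t=\mathbf a^t\cdot z_j^t$. For a column $u$ in blocks $2,\dots,r$ we have $\mathbf b^t\cdot\bar w_u^t=0$ exactly, so $\mathbf b^t\cdot w_u^t=\mathbf b^t\cdot z_u^t$. The same holds for rows with $\mathbf a^t$. Hence, with the right sides evaluated at time $t$,
$$
\begin{aligned}
\xi_{t+1}-\xi_t&=-\tfrac hd\,e_{ij}\,\mathbf b^t\cdot w_j+O\big(\sqrt{\ell_i(Pa)_i}+\beta\big),\\
\upsilon_{t+1}-\upsilon_t&=-\tfrac hd\,(e_{ij}\,\mathbf a^t\cdot w_i+e_{i'j}\,\mathbf a^t\cdot w_{i'})+O\big(\sqrt{\ell_j(Pa)_j}+\beta\big).
\end{aligned}\tag{5.2}
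$$
By (3.5), (5.1) and Cauchy–Schwarz, the error terms sum to $o(1)$.

Let $z_i^\perp$ be the part of $z_i$ orthogonal to $\mathbf b_1$. The identity $e_{iu}=z_i\cdot\bar w_u+w_i\cdot z_u$ and the last property of a trap give $|z_i^\perp|^2\le C(\ell_i+(Pa)_i+\rho^2)$. The analogous bound holds for $j$. Thus the approximations
$$w_i^t\approx w_i^\star+\xi_t\mathbf b_1,\quad w_j^t\approx w_j^\star+\upsilon_t\mathbf a_1,\quad w_{i'}^t\approx w_{i'}^\star,\quad\mathbf a^t\approx\mathbf a_1,\quad\mathbf b^t\approx\mathbf b_1$$
have squared errors summing to $O(1+\rho^2T)=o(L)$. Substituting them in (5.2) adds a total error of at most $Cd^{-1}\sqrt{T\cdot o(L)}=o(1)$.

Set $\alpha_t=-1-2\sqrt2\,\xi_t$ and $\omega_t=-1-2\sqrt2\,\upsilon_t$. After the substitution,
$$e_{ij}=\frac{\alpha\omega-1}{8\sqrt2},\quad e_{i'j}=-\frac{1+\omega}{8\sqrt2},\quad\mathbf a_1\cdot w_i=-\frac\alpha4,\quad\mathbf b_1\cdot w_j=-\frac\omega4,\quad\mathbf a_1\cdot w_{i'}=\frac14.$$
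So (5.2) is an Euler scheme, with step $h/(16d)$ and total perturbation $o(1)$, for
$$\dot\alpha=(1-\alpha\omega)\omega,\qquad\dot\omega=(1-\alpha\omega)\alpha-(1+\omega).\tag{5.3}$$

Because $\kappa=1$, the eigenvector equation (C.2) gives $w_i^0=d^{-1}\sum_{u\sim i}M_{iu}w_u^0+o(1)$. Every neighbor $u\ne j$ has $\mathbf b_1\cdot w_u^\star=0$, so Lemma 3.3 yields $\mathbf b_1\cdot w_i^0=o(1)$. Similarly, $\mathbf a_1\cdot w_j^0=o(1)$. It follows that $(\alpha_0,\omega_0)=(2,0)+o(1)$.

### 5.4 Escape to infinity

Equation (5.3) is the gradient flow of $\frac12(1-\alpha\omega)^2+\frac12(1+\omega)^2$. Its only zero, $(-1,-1)$, corresponds to the truth.

The region $\{\alpha\ge2,\ 0\le\omega\le1/\alpha\}$ is invariant. Indeed, $\dot\alpha\ge0$ throughout it, $\dot\omega>0$ when $\omega=0$, and $(\alpha\omega)^{\textstyle\cdot}<0$ when $\alpha\omega=1$. The region contains no stationary point, since $\dot\alpha$ vanishes only on these two curves. A bounded gradient trajectory accumulates at a stationary point. Hence the solution starting at $(2,0)$ has $\alpha(\tau)\uparrow\infty$.

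The assumed row bound implies $|\alpha_t|\le C_K$, with $C_K$ independent of $H$. Choose $\tau_*$ with $\alpha(\tau_*)>C_K+1$, and take $H=1+16\mu r\tau_*/h$. The discrete Gronwall inequality gives $\alpha_t=\alpha(\tau_*)+o(1)$ at $t=\lfloor16d\tau_*/h\rfloor\le T$, a contradiction.

W.h.p. some row norm therefore exceeds $K$ by time $HL$. At the first such time $t$, Lemma 3.4 applied through $t-1$ gives $\|W^t-W^\star\|_n=o(1)$. Thus $\sigma_r(X^t),\sigma_r(Y^t)\ge\sqrt n/2$. Some row or column of $X^t(Y^t)^\top$ then has norm above $K\sqrt n/2$, and so has an entry of magnitude above $K/2$. Since $K$ is arbitrary and $\|W^\star\|_{2,\infty},\|M\|_\infty\le C$, the theorem follows. ∎

## 6 Discussion

Identifiability fails because of single poorly observed rows or columns. Implicit regularization fails only when two of them meet. Above $p_\star$, an $\ell_{2,\infty}$ projection at a sufficiently large constant multiple of $\|W^\star\|_{2,\infty}$ is inactive throughout the horizon of Theorem 2.1. Below $p_\star$, no constant multiple has this property for all incoherent matrices.

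Our results are asymptotic in $n$, and the $o(1)$ terms supplied by the proof decay slowly. We do not treat growing rank or unbounded aspect ratios. Theorem 2.2 is a worst-case statement for $r\ge2$, and it does not describe the iterates after they leave the bounded region. We also do not know whether the condition on $\lambda$ is needed for the infinite horizon.

## Appendix A. Proof of Lemma 3.1

The degree bound is Chernoff's inequality. The spectral bound follows from [12, Theorem 5.2]: if edges are independent with probabilities at most $d/n$, and $d\ge c_0\log n$, then w.h.p. the adjacency matrix is within $C\sqrt d$ of its mean in spectral norm.

**The probability of weakness.** Let $\Gamma$ be a deterministic set of at most $2n/L$ vertices. Call $v$ *$\Gamma$-weak* if it is weak after its edges to $\Gamma$ are discarded. Every weak vertex is $\Gamma$-weak. For $v\in\Gamma$, these events are independent of each other and of the edges inside $\Gamma$.

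Let $n'$ be the size of the side opposite $v$, and put $s'=s/\sqrt\kappa$. For every unit vector $x$, at least $\theta n'$ vertices $u$ on that side satisfy $|x\cdot w_u^\star|\ge s'$. Take a net of the unit sphere of bounded cardinality and mesh $s'/(2\|W^\star\|_{2,\infty})$. If $v$ has at least $\tau d$ such neighbors outside $\Gamma$ for each net point, then it is not $\Gamma$-weak for $\gamma=\tau s'^2/4$.

For one net point, Chernoff's inequality bounds the failure probability by $e^{-(\theta n'-|\Gamma|)p}(e/\tau)^{\tau d}$. Choose $\varepsilon'>0$ with $(1-\varepsilon')(1+\varepsilon)>1$, and then choose $\tau$ small. For some $c_1>0$,
$$\mathbb P(v\text{ is }\Gamma\text{-weak})\le e^{-(1-\varepsilon')\theta n'p}\le n^{-2c_1}.\tag{A.1}$$

Markov's inequality gives $|S|\le\nu n$ w.h.p., and a union bound gives the second assertion of part 4. Taking $\Gamma$ to be the two ends of a possible edge, the expected number of edges inside $S$ is at most $nd\,e^{-(1-\varepsilon')\theta d}$. This is $o(1)$ under (3.1), which completes part 4.

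**Local sparsity.** Let $q=\lceil2/c_1\rceil$ and $R=\lfloor c_1L/(2\log L)\rfloor$. We claim that w.h.p. no ball of radius $R$ contains $q$ weak vertices.

If $d/L$ exceeds a sufficiently large constant, (A.1) gives $S=\emptyset$ w.h.p. Otherwise, such a ball contains a tree on $m\le qR+1$ vertices, $q$ of them weak. Use Cayley's formula and take $\Gamma$ to be the vertex set of the tree. The probability is at most
$$\sum_{m\le qR+1}\binom nm m^{m-2}p^{m-1}2^mn^{-2c_1q}\le\sum_{m\le qR+1}n(2ed)^mn^{-2c_1q}\le n^{1-3c_1q/2+o(1)}=o(1).$$
This proves the claim and completes part 2.

**Powers of $P$.** Write $N=P-\mathbb EP$. We have $\|N\|\le CL^{-1/2}$, $\|\mathbb EP\|_{2\to\infty}\le n^{-1/2}$ and $\|P\|_{\infty\to\infty}\le C$. The identity
$$P^j=N^j+\sum_{i=0}^{j-1}P^i(\mathbb EP)N^{j-1-i}$$
gives the first bound in part 3.

For $j\le R$, each coordinate of $P^j\mathbf 1_S$ involves fewer than $q$ weak vertices, so it is at most $\sqrt q\,\|P^j\|_{2\to\infty}$. For $j>R$, use $\|P^j\mathbf 1_S\|_\infty\le C^{j-R}\|P^R\mathbf 1_S\|_\infty$ and $L^{-R/2}=n^{-c_1/4+o(1)}$. ∎

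## Appendix B. Proof of Lemma 3.2

### B.1 Preliminary bounds

For vectors $\mathbf p_i,\mathbf q_j$ in a Euclidean space, applying Lemma 3.1(1) in each coordinate gives
$$\Big|\sum_{i,j}(\boldsymbol\Omega_{ij}-p)\,\mathbf p_i\cdot\mathbf q_j\Big|\le C\sqrt d\,\Big(\sum_i|\mathbf p_i|^2\Big)^{1/2}\Big(\sum_j|\mathbf q_j|^2\Big)^{1/2}.\tag{B.1}$$
In particular, as in [7, Lemma 4.2],
$$\|\mathcal P_\Omega(XY^\top)-pXY^\top\|\le C\sqrt d\,\|X\|_{2,\infty}\|Y\|_{2,\infty}.\tag{B.2}$$

Call $W$ *nearly admissible* if it is within Frobenius distance $3K$ of an admissible point. It then has $\|W\|_{2,\infty}\le4K$, $\|W-W^\star\|_n\le2\rho$ and $P_v|W-W^\star|^2\le0.03\gamma$. Since $(x\cdot w_u)^2\ge\frac12(x\cdot w_u^\star)^2-|w_u-w_u^\star|^2$ for unit $x$, and $k_v\le C$,
$$\frac1d\sum_{u\sim v,\ u\notin S}w_uw_u^\top\succeq0.4\gamma I\qquad(v\notin S).\tag{B.3}$$

For a direction $D=[D_X;D_Y]$, define
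$$\mathcal T(D)_{uv}=D_u\cdot w_v+w_u\cdot D_v,\qquad J_1(D)=\frac{X^\top D_X}n,\qquad J_2(D)=\frac{D_Y^\top Y}n.$$
In $\|\mathcal T(D)\|_\Omega^2$, keep only the edges between good vertices and expand the square. Bound the diagonal terms by (B.3). For the cross terms, apply (B.1) to $w_i(D_g)_i^\top$ and $(D_g)_jw_j^\top$. This gives
$$\|\mathcal T(D)\|_\Omega^2\ge\tfrac\gamma3\|D_g\|_n^2+2\langle J_1(D_g),J_2(D_g)\rangle.\tag{B.4}$$

With $\mathcal J=J_1-J_2$, the Hessian is $\mathcal N+\mathcal R$, with quadratic forms
$$\mathcal N[D]=\|\mathcal T(D)\|_\Omega^2+\tfrac14\|\mathcal J(D)+\mathcal J(D)^\top\|_F^2,$$
$$\mathcal R[D]=\frac2{nd}\sum_{\{u,v\}\in\Omega}e_{uv}\,D_u\cdot D_v+\frac1{2n}\sum_v\pm D_v^\top BD_v.$$

### B.2 Proof of part 1

In this subsection the constants do not depend on $K$ or $h$. For arbitrary $W$, put
$$\mathfrak m(W)=1+\|W\|_n^2+\max_vP_v|W|^2.$$
The formulas above and $|e_{uv}|\le|w_u||w_v|+C$ give $\|\mathcal N\|+\|\mathcal R\|\le C\mathfrak m(W)$.

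Nearly admissible points have $\mathfrak m(W)\le C$, and hence $|(\nabla F)_v|\le C(1+|w_v|)$. Thus $\mathfrak m(W-\tau\nabla F)\le C$ for $0\le\tau\le1$. Let $\Lambda\ge1$ be a constant bounding both $\mathfrak m$ and $\|\mathcal N\|+\|\mathcal R\|$ at all these points, and set $h_0=1/(2\Lambda)$. Taylor's theorem proves part 1.

### B.3 Proof of part 2

The gradient $\nabla F_{\rm bal}=\frac12[XB;-YB]$ is annihilated by $\mathcal T$, so it is orthogonal to $\nabla F_{\rm fit}$. Consequently,
$$\beta^2\ge\|\nabla F_{\rm fit}\|_n^2+cF_{\rm bal},\qquad\|B\|\le C\beta.\tag{B.5}$$

Since $W-Z$ fits the observations, $\mathcal T(Z)=e+\mathcal Q$, where $\mathcal Q_{uv}=z_u\cdot z_v$. The choice of $G$ gives $U_g^\top Z_X=0$, so $\|J_1(Z_g)\|_F\le\rho\|Z_g\|_n$. By (B.4),
$$\|\mathcal T(Z)\|_\Omega^2\ge0.3\gamma\|Z_g\|_n^2.$$
Charge each edge to a good endpoint when it has one, and use $P_v|Z|^2\le0.03\gamma$. This gives
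$$\|\mathcal Q\|_\Omega^2\le0.03\gamma\|Z_g\|_n^2+\iota,$$
where $\iota\le C\nu$ is the contribution of the edges inside $S$. It is zero when $S$ is independent.

Now $\|e\|_\Omega^2\ge\frac12\|\mathcal T(Z)\|_\Omega^2-\|\mathcal Q\|_\Omega^2$, which gives the first bound below. The second follows from the first:
$$0.12\gamma\|Z_g\|_n^2\le2F_{\rm fit}+\iota,\qquad\langle\nabla F_{\rm fit},Z\rangle_n\ge\tfrac12\|e\|_\Omega^2-\tfrac12\|\mathcal Q\|_\Omega^2\ge\tfrac34F_{\rm fit}-\iota.\tag{B.6}$$
Since $\|Z_S\|_n^2\le C\nu$, we also have $\|Z\|_n^2\le C(F_{\rm fit}+\nu)$. Cauchy–Schwarz gives $\|\nabla F_{\rm fit}\|_n^2\ge cF_{\rm fit}-C\nu$ in general, and $\|\nabla F_{\rm fit}\|_n^2\ge cF_{\rm fit}^2/(F_{\rm fit}+\nu)$ if $\iota=0$. With (B.5), this proves all assertions except the one involving $\lambda$.

Suppose $S$ is independent. For weak $v$, let $z_v'$ be the projection of $z_v$ onto the range of $\overline A_v=d^{-1}\sum_{u\sim v}\bar w_u\bar w_u^\top$. Set $Z_g'=Z_g$. Then $W-Z'$ still fits the observations and $|z_v'|\le|z_v|$, so (B.6) holds for $Z'$.

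The matrix $\overline A_v$ is congruent to $A_v$ through a matrix $I+O(\rho)$, so its nonzero eigenvalues are at least $\lambda/2$. From $e_{uv}=z_v'\cdot\bar w_u+w_v\cdot z_u$ we get $\lambda|z_v'|^2\le C(\ell_v+P_v|Z_g|^2)$. Summing gives $\|Z'\|_n^2\le CF_{\rm fit}/\lambda$. Now (B.5) and (B.6) yield $\beta^2\ge c\lambda F$.

### B.4 Proof of part 3

Consider a point $\widetilde W$ on the segment from $W''$ to $W'$. It is nearly admissible, and $\widetilde W^\top D$ is symmetric. At this point $\mathcal J(D)$ is therefore symmetric, and the second term of $\mathcal N[D]$ is
$$\|\mathcal J(D)\|_F^2\ge\tfrac12\|\mathcal J(D_g)\|_F^2-\|\mathcal J(D_S)\|_F^2\ge\tfrac12\|\mathcal J(D_g)\|_F^2-C\nu\|D\|_n^2.$$
Since $2\langle J_1,J_2\rangle\ge-\frac12\|J_1-J_2\|_F^2$, (B.4) gives
$$\|D_g\|_n^2\le C\mathcal N[D]+C\nu\|D\|_n^2.\tag{B.7}$$

By (B.2), the matrix $(\mathbf 1_{u\sim v}e_{uv}/d)$ has norm $O(\rho)$. Its restriction to $S\times S$ has norm $O(1/L)$, because $k_v\le C$. Also, $\|B(\widetilde W)\|$ is $O(\rho)$, and by (B.5) it is at most $C\beta+Cn^{-1/2}$. Hence $\|\mathcal R\|\le C\rho$. By (B.7) and Young's inequality,
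$$2|\mathcal R[D]|\le C\rho\|D_g\|_n\|D\|_n+C(\rho^2+\beta)\|D\|_n^2\le\tfrac12\mathcal N[D]+C(\rho^2+\beta)\|D\|_n^2.$$

As $0\preceq\mathcal N\preceq\Lambda I$, we have $\|(\mathcal N+\mathcal R)D\|_n^2\le2\Lambda\mathcal N[D]+C\rho^2\|D\|_n^2$. Therefore $\widetilde D=D-h(\mathcal N+\mathcal R)D$ satisfies
$$\|\widetilde D\|_n^2\le(1+C\rho^2+C\beta)\|D\|_n^2-\tfrac h2\mathcal N[D],\qquad\|\widetilde D_g\|_n^2\le C\mathcal N[D]+C\rho^2\|D\|_n^2.$$
These give the asserted inequality with $\widetilde D$ in place of $D^+$. Since $D^+$ is the average of $\widetilde D$ along the segment, Jensen's inequality completes the proof.

### B.5 Proof of part 4

By (B.5) and the Lipschitz property of $G$, we have $z_v^+=z_v-hg_v+O(\beta)$. All these terms are bounded, so $|z_v^+|^2\le|z_v-hg_v|^2+C\beta$.

The identity $e_{uv}=z_v\cdot w_u+\bar w_v\cdot z_u$ gives $z_v\cdot g_v\ge\frac34\ell_v-CP_v|Z|^2$. Cauchy–Schwarz gives $|g_v|^2\le\Lambda\ell_v$. Thus
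$$|z_v-hg_v|^2\le|z_v|^2-h\ell_v+CP_v|Z|^2.$$
Since $P_v|Z|^2\le(Pa)_v+Ck_v/L$, this proves (3.3).

For good $v$, write $g_v=g_v'+g_v''$, separating good from weak neighbors. The same calculation over the good neighbors, together with (B.3), gives
$$|z_v-hg_v'|^2\le(1-0.2h\gamma)|z_v|^2+C(Pa)_v.$$
Since $k_v\le C$ and $e_{uv}^2\le d\ell_u$,
$$|g_v''|^2\le\frac C{d^2}\sum_{u\sim v,\ u\in S}e_{uv}^2\le C(Pa)_v.$$
Young's inequality now proves (3.4). ∎

## Appendix C. Proof of Lemma 3.3

Let $\mathsf M^\star$ and $\mathsf M^0$ be the symmetric dilations of $M/n$ and $\mathcal P_\Omega(M)/d$. Let $\mathsf M^l$ be $\mathsf M^0$ with row and column $l$ set to zero. By (B.2) and the degree bound, these matrices are within $CL^{-1/2}$ of each other in spectral norm. Each therefore has $r$ eigenvalues in $[3/(4\kappa),2]$, and its other eigenvalues are at most $1/(4\kappa)$.

Let $\psi(x)=0$ for $x\le1/(4\kappa)$ and $\psi(x)=x$ for $x\ge1/(2\kappa)$, with linear interpolation. The corresponding factors $W^\star,W^0,W^{0,l}$ satisfy $WW^\top=2n\psi(\mathsf M)$.

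Take two of these matrices, with eigenpairs $(\lambda_i,q_i)$ and $(\lambda_j',q_j')$ in decreasing order. Since $\psi$ is 2-Lipschitz,
$$
\begin{aligned}
\|\psi(\mathsf M)-\psi(\mathsf M')\|_F^2&\le4\sum_{i\le r\text{ or }j\le r}(\lambda_i-\lambda_j')^2(q_i\cdot q_j')^2\\
&\le\frac Cn\big(\|(\mathsf M-\mathsf M')W\|_F^2+\|(\mathsf M-\mathsf M')W'\|_F^2\big).
\end{aligned}
$$
By [18, Lemma 5.4], any $W,W'\in\mathbb R^{n\times r}$ with $\sigma_r(W)>0$ satisfy
$$\min_O\|W-W'O\|_F^2\le\frac{\|WW^\top-W'W'^\top\|_F^2}{2(\sqrt2-1)\sigma_r(W)^2}.$$
Therefore
$$\min_O\|W-W'O\|_F\le C\|(\mathsf M-\mathsf M')W\|_F+C\|(\mathsf M-\mathsf M')W'\|_F.\tag{C.1}$$

It follows that $\|W^0-W^\star\|_n^2\le C/L$ and $\|\Delta^{0,l}\|_n^2\le C/L$, with $\Delta^{0,l}$ as in Section 4.2.

Put $m=1\vee\|W^0\|_{2,\infty}$ and $\delta_l=\min_O\|W^0-W^{0,l}O\|_F$. The difference $\mathsf M^0-\mathsf M^l$ has $O(d)$ nonzero entries, each of size $O(1/d)$. Hence $\|(\mathsf M^0-\mathsf M^l)W^0\|_F\le Cm$. Now (C.1) gives $\delta_l\le Cm+CL^{-1/2}\delta_l$, so $\delta_l\le Cm$.

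In particular, the rows of $W^{0,l}$ have norm $O(m)$. Apply (3.2) to $y_u=|\Delta_u^{0,l}|^2$. W.h.p., for all $l$,
$$P_l|\Delta^{0,l}|^2\le Ce^\vartheta/L+Cm^2/\vartheta=o(1)\,m^2.$$
The rotations aligning $W^{0,l}$ with $W^0$ and with $W^\star$ differ by $O(L^{-1/2})$. Consequently,
$$P_l|W^0-W^\star|^2\le3P_l|\Delta^{0,l}|^2+3\delta_l^2/d+Cm^2/L=o(1)\,m^2.$$

Finally, the eigenvector equation is
$$W^0=\mathsf M^0W^0\Theta^{-1},\tag{C.2}$$
where $\Theta$ is an orthogonal conjugate of $\Sigma^0/n$, and $\|\Sigma^0-\Sigma\|/n\le CL^{-1/2}$. Thus
$$|w_l^0|\le\frac Cd\sum_{u\sim l}|w_u^0|\le C+o(1)\,m.$$
Maximizing over $l$ gives $m\le C$. This proves the bounds on the rows, on $\delta_l$ and on the neighborhood averages. Bounded rows and the degree bound then give $F(W^0)\le C\|W^0-W^\star\|_n^2\le C/L$. ∎
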